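\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp limits on mean-field closure for quadratic integrate-and-fire populations with pre-synaptic short-term plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An infinite population of quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity is described exactly by two differential equations, and by four if it has post-synaptic short-term plasticity (STP).
Whether such a reduction exists for pre-synaptic STP, which is driven by the spikes of individual neurons, has remained open.
Here, we answer this question for noise-free neurons with Tsodyks--Markram synapses.
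At any non-zero coupling, no smooth finite-dimensional system reproduces the firing rate of the network for all bounded inputs.
We also determine the cost of an approximate reduction.
Let the total common current range over an interval of length $B$, let $\tau_*$ be the slowest STP time constant in units of the membrane time constant, and suppose that $p=2\tau_*\sqrt B>2$.
We prove that $\eps^{-p+o(1)}$ mean-field variables are necessary and sufficient to reproduce the instantaneous synaptic output to accuracy $\eps$, uniformly over all such currents and all times.
Parameters used in the literature give $p>100$.
The cause is a long memory: the worst-case influence of input older than $L$ decays as $L^{-1/p+o(1)}$, although the firing rate forgets exponentially fast.
Exponentially filtered output still requires at least $\eps^{-p/(p+1)+o(1)}$ variables.
For purely depressing synapses with incomplete depletion per spike, an explicit correction of the multi-population approximation reproduces the filtered output with $\eps^{-2+o(1)}$ variables.
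\end{abstract}

\maketitle

\section{Low-Dimensional Descriptions of Networks with Plastic Synapses}

Models of large-scale brain activity assume that a neural population can be summarized by a few variables.
For all-to-all coupled QIF neurons with Lorentzian excitabilities, this assumption can be derived from the spiking dynamics.
The Ott--Antonsen ansatz \cite{OA} reduces the infinite network to two equations \cite{LBS}, which can be written in terms of the firing rate and the mean membrane potential \cite{MPR}.
These equations hold for arbitrary time-dependent input.
A population can therefore be stimulated, coupled to itself, or embedded in a larger circuit without a new derivation.

Real synapses change their efficacy from spike to spike through short-term depression and facilitation \cite{TPM}.
If this plasticity is driven by the population rate, the reduction survives \cite{GSK}.
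The resulting four-variable model has been used to study working memory and bursting \cite{TTO,TAD}.
Vesicle depletion and facilitation are pre-synaptic, however, and depend on the spike train of a single neuron.
Gast, Kn\"osche and Schmidt \cite{GKS} showed numerically that this distinction can change the network dynamics qualitatively.
They asked whether exact mean-field equations exist for pre-synaptic STP, and identified the effective network input $\reff$ as the quantity that resists closure.
They proposed a multi-population and an adiabatic approximation, and left the question open.

Related work does not decide it.
Mean-field theories with STP are available for stochastic neurons \cite{SGS,CLS} and, as a continuum of equations, for heterogeneous leaky integrate-and-fire neurons \cite{HMF}.
An exact reduction with neuron-specific adaptation was found in \cite{PCM}, for a rule that does not depend on the neuron's spike train.
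The multi-population method has been extended to general parameter distributions, without plasticity \cite{GTSK}.
We know of no earlier lower bound on the dimension of a reduction with pre-synaptic STP, and of no approximation with an error bound that is uniform in time.

In this work, we show that exact finite-dimensional equations valid for all bounded inputs do not exist.
For sufficiently slow synapses or sufficiently strong inputs, we also find the exponent with which the dimension of the best approximation grows as its worst-case error decreases.
The mechanism is as follows.
A heterogeneous population stores its past input in the fine dependence of the neurons' phases on their excitability.
The firing rate averages this dependence out.
During an inhibitory pause, the membrane potentials of weakly excitable neurons collapse onto their resting values, while their synapses retain a trace of the phases.
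After the pause, these neurons fire in the order of their excitability, and $\reff$ plays the stored pattern back in time.
A longer pause gives a finer resolution and a weaker signal, and the ratio of the two exponential rates is the exponent $p$.

Several ingredients are taken from earlier work.
Storage in the phases of an oscillator bank underlies holographic models of recall \cite{LH} and echoes in oscillator populations \cite{OPAG}.
H\"older exponents given by a ratio of contraction rates are known from generalized synchronization \cite{HOY}.
The use of the Borsuk--Ulam theorem to bound nonlinear approximation follows \cite{DHM}.
Our main tool is the classical direct and inverse spectral theory of Schr\"odinger operators \cite{Teschl,GL}.

\section{The Closure Problem for QIF Networks with STP}

We measure time in units of the membrane time constant and consider the network of \cite{GKS},
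\begin{subequations}\label{eq:net}
\begin{align}
\dot V_i&=V_i^2+\eta_i+h(t),\qquad h=I(t)+\frac JN\sum_{j=1}^N X_j^-U_j^+S_j,\label{eq:V}\\
\dot X_i&=(1-X_i)/\tau_x-\alpha X_i^-U_i^+S_i,\label{eq:X}\\
\dot U_i&=(U_0-U_i)/\tau_u+U_0(1-U_i^-)S_i.\label{eq:U}
\end{align}
\end{subequations}
A neuron spikes when $V_i$ reaches $+\infty$ and restarts from $-\infty$.
Its spike train $S_i$ is a sum of delta functions, and the superscripts $\pm$ denote values just after and just before a spike.
The $\eta_i$ have the density $g(\eta)=\pi^{-1}\Delta/[(\eta-\bar\eta)^2+\Delta^2]$ with $\Delta>0$.
We take $0\le\alpha\le1$ and $0<U_0\le1$.
Depression is present if $\alpha>0$, and facilitation is present if $U_0<1$.
Throughout, at least one of them is present.
We write $\tau_*=1/\gamma$ for the largest time constant among the mechanisms that are present.

Neurons interact only through the total current $h$.
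We call $h$ \emph{admissible} if it is piecewise continuous, takes values in a fixed interval of length $B$, and equals a fixed constant $h_0$ for $t<0$.
After a shift of $\bar\eta$, the interval is $[-B,0]$.
For $t<0$ the population is stationary: neurons with $\eta+h_0>0$ fire periodically with uniformly distributed phases, and the others are at their stable rest state with recovered synapses.

For given $h$, let $r(t)$ be the expected number of spikes per unit time of a randomly drawn neuron.
Let $\reff(t)$ be the same quantity with each spike weighted by its efficacy $X^-U^+$.
As in \cite{MPR,GKS}, we work directly with the infinite network, whose solutions are the currents that satisfy $h=I+J\reff$.
The closure problem is to compute $\reff$ from $h$ with finitely many variables, and it is the same problem for every $J$.

A \emph{closure of dimension $d$} is a system
\begin{equation}\label{eq:closure}
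\dot Z=F(Z,h(t)),\qquad Z(0)=Z_0,
\end{equation}
on an open subset of $\mathbb R^d$, together with a continuous output $G(Z)$.
We require that $F$ be locally Lipschitz and that solutions exist for all admissible $h$ and all $t\ge0$.
The variables $Z$ need not have any physical meaning.
The \emph{error} of the closure is the supremum of $|G(Z(t))-\reff(t)|$ over all admissible $h$ and all $t\ge0$.
Let $d(\eps)$ be the smallest dimension of a closure with error at most $\eps$.
For post-synaptic STP, the corresponding number is at most four, even for $\eps=0$ \cite{GKS}.
For pre-synaptic STP, it is governed by
\begin{equation}
p=2\tau_*\sqrt B .
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line.
They may depend on the model parameters, on $B$ and on fixed auxiliary parameters, but not on $h$ or $t$.

\begin{theorem}[Dimension]\label{th:dim}
Let $p>2$ and $0<p'<p$. For all sufficiently small $\eps$,
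\[
c\,\eps^{-p'}\le d(\eps)\le C\eps^{-p}\log(1/\eps).
\]
In particular, $\log d(\eps)/\log(1/\eps)\to 2\tau_*\sqrt B$ as $\eps\to0$.
\end{theorem}

The simulations in \cite{GKS} use $\tau_x=50$ and include input steps of height $2$.
These values give $p\approx141$.
Since $p>2$ can always be reached by enlarging $B$, the theorem also settles the question of exact equations for the recurrent network.

\begin{corollary}\label{cor}
Let $J\ne0$, and let the STP time constants be arbitrary.
There is no smooth system $\dot Z=F(Z,I(t))$ on $\mathbb R^d$ with smooth output $G$ such that $G(Z(t))=r(t)$ along all bounded, piecewise continuous solutions of $h=I+J\reff$ that start from a given stationary state.
\end{corollary}

The same exponent describes how the population forgets.
Let $\mathcal M(L)$ be the supremum of the difference in $\reff(t)$ over all $t$ and all pairs of admissible currents that agree on $[t-L,t]$.

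\begin{theorem}[Memory]\label{th:mem}
Let $p>2$ and $0<p'<p$. For all sufficiently large $L$,
\[
c\,L^{-1/p'}\le\mathcal M(L)\le C\,(L^{-1}\log^2L)^{1/p}.
\]
\end{theorem}

Finally, we consider the filtered output $y$, given by $\tau_s\dot y=-y+\reff$ with $\tau_s>0$.
The mean depression $x=\langle X_i\rangle$ is of this type, since $x=1-\alpha\tau_xy$ for $\tau_s=\tau_x$.
Define $d_s(\eps)$ like $d(\eps)$, with $y$ in place of $\reff$.

\begin{theorem}[Filtered output]\label{th:filt}
If $p>2$, then $d_s(\eps)\ge\eps^{-p/(p+1)+o(1)}$ as $\eps\to0$.
If $U_0=1$ and $0<\alpha<1$, then for every $B$ and small $\eps$ we have $d_s(\eps)\le C\eps^{-2}\log^4(1/\eps)$.
\end{theorem}

The next section derives an exact expression for $\reff$.
Section~\ref{sec:upper} proves the upper bounds in Theorems~\ref{th:dim} and~\ref{th:mem}, and section~\ref{sec:lower} proves all lower bounds and the corollary.
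Section~\ref{sec:mpa} constructs the model that completes Theorem~\ref{th:filt}.

\section{Analytical Solution for the Effective Network Input}

\subsection{The efficacy of a spike}

Consider a spike whose predecessors have the ages $\mathbf s=(s_1\le s_2\le\dots)$.
We set $s_0=0$ and give a missing spike the age $\infty$.
Let $u_n$ be the value of $U^+$ at the $n$th predecessor.
Iterating eqs.~\eqref{eq:X} and \eqref{eq:U} gives $u_n$ and the efficacy $\mathcal W=X^-U^+$ of the present spike:
\begin{subequations}\label{eq:rule}
\begin{align}
u_j&=U_0+U_0\sum_{n\ge j}(1-U_0)^{n-j+1}e^{-(s_n-s_j)/\tau_u},\\
\mathcal W(\mathbf s)&=u_0\Big[1-\sum_{n\ge1}\alpha u_ne^{-s_n/\tau_x}\prod_{0<j<n}(1-\alpha u_j)\Big].
\end{align}
\end{subequations}
A recovered synapse has the efficacy $W_0=U_0(2-U_0)$.
We write $\mathbf s+t$ for the sequence in which $t$ is added to every $s_n$ with $n\ge1$.

\begin{lemma}\label{lem:rule}
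There is $\theta\in(0,1)$ such that
\begin{equation}\label{eq:lip}
|\mathcal W(\mathbf s)-\mathcal W(\mathbf s')|\le C\sum_{n\ge1}\theta^n\,|e^{-\gamma s_n}-e^{-\gamma s_n'}|.
\end{equation}
The trace $\Psi(\mathbf s)=\lim_{t\to\infty}e^{\gamma t}[\mathcal W(\mathbf s+t)-W_0]$ exists, and $\Psi(0,T,2T,\dots)\ne0$ for all large $T$.
\end{lemma}

\begin{proof}
Choose $\theta_0\in(0,1)$ with $\theta_0\ge1-U_0$ and, if $\alpha>0$, with $\theta_0\ge1-\alpha U_0$.
Since $U_0\le u_j\le1$, the partial derivatives of the second line of eq.~\eqref{eq:rule} with respect to $u_j$ and $s_j$ are bounded by $C\theta_0^je^{-\gamma s_j}$.
The first line gives $|\partial u_j/\partial s_n|\le C\theta_0^{n-j}e^{-\gamma(s_n-s_j)}$ for $n\ge j$.
The total derivative of $\mathcal W$ with respect to $s_n$ is therefore at most $Cn\theta_0^ne^{-\gamma s_n}$ in modulus.
Integration along a straight line in the variables $e^{-\gamma s_n}$ gives eq.~\eqref{eq:lip}.

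Next, $\mathcal W(\mathbf s+t)=(W_0+b_ue^{-t/\tau_u})(1-b_xe^{-t/\tau_x})$ with $b_u$ and $b_x$ independent of $t$, so $\Psi$ exists.
For a periodic train, $b_u>0$ if facilitation is present and $b_x>0$ if depression is present.
Thus $\Psi$ equals $b_u$ or $-W_0b_x$ and is non-zero, unless both are present and $\tau_x=\tau_u$.
In that case put $w=e^{-\gamma T}$ and $u=U_0+U_0(1-U_0)/[1-(1-U_0)w]$. Then
\[
\Psi=(1-U_0)(u-U_0)-\frac{W_0\alpha u}{1-(1-\alpha u)w}.
\]
At $w=1/(1-U_0)$ the first term has a pole and the second is finite.
This rational function of $w$ therefore has only finitely many zeros.
\end{proof}

The identity $\Psi(\mathbf s+t)=e^{-\gamma t}\Psi(\mathbf s)$ extends $\Psi$ to sequences with negative entries.
Lemma~\ref{lem:rule} is all that sections~\ref{sec:upper} and~\ref{sec:lower} use about the synapse.
Theorems~\ref{th:dim} and~\ref{th:mem} and the corollary hence hold for every pre-synaptic rule with these properties.

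\subsection{Spectral representation}

A \emph{history} is a piecewise continuous function $Q:[0,\infty)\to[-B,0]$.
The history at time $t$ is $Q(s)=h(t-s)$.
We associate with it the operator $H_Q=-\partial_s^2-Q\ge0$ on the half-line, with a Dirichlet condition at $s=0$.
Let $\phi(s,\eta)$ solve $-\phi''-Q\phi=\eta\phi$ with $\phi(0)=0$ and $\phi'(0)=1$.
Let $s_n(\eta)$ be its $n$th positive zero, or $\infty$ if there is none, and put
\[
W_Q(\eta)=\mathcal W(s_1(\eta),s_2(\eta),\dots).
\]

We use the following standard facts \cite{Teschl}.
For $\im\zeta>0$ there is a unique square-integrable solution $\psi$ of $-\psi''-Q\psi=\zeta\psi$ with $\psi(0)=1$.
The Weyl function $m(\zeta)=\psi'(0)$ is analytic.
It is related to the spectral measure $\mu_Q$, which is supported in $[0,\infty)$, by
\begin{equation}\label{eq:weyl}
\frac{\im m(\zeta)}{\im\zeta}=\|\psi\|_2^2=\int\frac{d\mu_Q(\eta)}{|\eta-\zeta|^2}.
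\end{equation}
Green's identity for two histories and the eigenfunction expansion of the resolvent give
\begin{align}
m-\tilde m&=\int_0^\infty(Q-\tilde Q)\,\psi\tilde\psi\,ds,\label{eq:green}\\
\int\frac{\phi(s,\eta)^2}{\eta+1}\,d\mu_Q(\eta)&=(H_Q+1)^{-1}(s,s)\le\tfrac12.\label{eq:res}
\end{align}
Finally, let $\lambda_n(s)$ be the $n$th Dirichlet eigenvalue of $-\partial_s^2-Q$ on $[0,s]$.
By Sturm's theorem, $s_n(\eta)\le s$ if and only if $\lambda_n(s)\le\eta$.

\begin{proposition}\label{prop:exact}
For admissible $h$, with $Q$ the history at time $t$,
\begin{equation}\label{eq:exact}
\partial_tm=m^2+\zeta+h(t),\qquad r(t)=\int g\,d\mu_Q,\qquad \reff(t)=R[Q]:=\int W_Q\,g\,d\mu_Q .
\end{equation}
\end{proposition}

\begin{proof}
The solutions of eq.~\eqref{eq:V} are $V(t-s)=\varphi'(s)/\varphi(s)$, where $-\varphi''-Q\varphi=\eta\varphi$.
The same calculation for $\psi$ gives the first equation.
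Spikes are zeros of $\varphi$.
A neuron that fires at time $t$ has $\varphi\propto\phi(\cdot,\eta)$, so its spike has the efficacy $W_Q(\eta)$.
It remains to show that neurons in $d\eta$ contribute $g\,d\mu_Q$ to the firing rate.

For $\eta+h_0>0$, the initial voltage distribution is Lorentzian.
Its complex parameter, the center plus $i$ times the half-width, is $i\sqrt{\eta+h_0}$.
The flow of eq.~\eqref{eq:V} consists of real M\"obius maps, which preserve Lorentzians and act on their parameter by the same map.
At time $t$ the parameter is therefore $m(\eta+i0)$.
The flux through $V=\infty$ is $\pi^{-1}\im m(\eta+i0)$, which is the density of $\mu_Q$.

For $\eta+h_0<0$, the rest state corresponds to the solution $\varphi$ that decays as $s\to\infty$.
Such a neuron fires at time $t$ exactly when $\eta$ is an eigenvalue $\lambda(t)$ of $H_Q$.
Below $-h_0$ the spectrum consists of simple eigenvalues.
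They move with the end point according to $\dot\lambda=-\|\phi(\cdot,\lambda)\|_2^{-2}=-\mu_Q(\{\lambda\})$.
Each of them thus contributes $g(\lambda)\mu_Q(\{\lambda\})$ spikes per unit time.
The point $-h_0$ is not an eigenvalue.
\end{proof}

With $m(\bar\eta+i\Delta)=v+i\pi r$, eq.~\eqref{eq:exact} contains the firing rate equations of \cite{MPR},
\begin{equation}\label{eq:mpr}
\dot r=\Delta/\pi+2rv,\qquad \dot v=v^2+\bar\eta+h-\pi^2r^2 .
\end{equation}
Equations~\eqref{eq:weyl} and \eqref{eq:green} with $\tilde Q=0$ give $r\le C+C\sqrt r$.
Hence $\int g\,d\mu_Q\le C$ for all histories.

\subsection{Regularity of the efficacy}

The map $\zeta(z)=\bar\eta+i\Delta(1+z)/(1-z)$ sends the unit disk to the upper half-plane.
We use it to regard $\eta$ as a point $\omega$ of the unit circle, and write $\nu_Q$ for the measure $g\mu_Q$ on the circle.
On the arc $\eta<0$, where $\nu_Q$ has no mass, we redefine $W_Q$ by linear interpolation between $W_0$ at $\eta=0$ and $\mathcal W(0,0,\dots)$ at $\eta=\infty$.
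H\"older norms $\|\cdot\|_\beta$ refer to the circle.

\begin{lemma}\label{lem:holder}
Let $E\ge0$ and $p_E=2\tau_*B/\sqrt{B+E}\ge2$, so that $p_0=p$.
For $\eta\ge E$, the function $Y_n=e^{-\gamma p_Es_n}$ is Lipschitz, with
\begin{equation}\label{eq:Y}
0\le\frac{dY_n}{d\eta}\le\frac{1-Y_n}{\eta+B}.
\end{equation}
Moreover, $W_Q$ is H\"older continuous with exponent $1/p_E$ on the arc $[E,\infty]$, uniformly in $Q$.
\end{lemma}

\begin{proof}
The energy $\mathcal E=\phi'^2+(\eta+B)\phi^2$ satisfies
$|\mathcal E'|=|2(B-Q)\phi\phi'|\le2B\mathcal E/\sqrt{\eta+B}\le\gamma p_E\mathcal E$.
Where $s_n<\infty$, the formula for the motion of a zero then gives
\[
0<-\frac{ds_n}{d\eta}=\int_0^{s_n}\frac{\phi(s)^2}{\phi'(s_n)^2}\,ds\le\frac{e^{\gamma p_Es_n}-1}{\gamma p_E(\eta+B)}.
\]
This is eq.~\eqref{eq:Y}.
The set where $s_n<\infty$ is an open half-line in $\eta>0$, and $s_n\to\infty$ at its left end.
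Hence $Y_n$ joins continuously to zero.

On $[0,\infty]$, distance on the circle is comparable to distance in $\sigma=1/(\eta+B)$.
Sturm comparison gives $s_n\le n\pi/\sqrt{\eta-B}$ for $\eta>B$.
It follows that $1-Y_n\le Cn\sigma^{1/2}$, and so $|dY_n/d\sigma|\le Cn\sigma^{-1/2}$.
On the interval where $Y_n\ge1/2$, the function $e^{-\gamma s_n}=Y_n^{1/p_E}$ is therefore $1/2$-H\"older with constant $Cn$.
On the interval where $Y_n\le1/2$, we have $\sigma^{-1/2}\le Cn$.
There $Y_n$ is Lipschitz with constant $Cn^2$, and $Y_n^{1/p_E}$ is $1/p_E$-H\"older with constant $Cn$.
Summation in eq.~\eqref{eq:lip} completes the proof.
\end{proof}

\section{\label{sec:upper}A Mean-Field Hierarchy with the Optimal Exponent}

We expand $m(\zeta(z))=\sum_{l\ge0}c_lz^l$.
By eq.~\eqref{eq:weyl}, $\im m/\pi$ is the Poisson integral of $\nu_Q$.
Thus $c_0=v+i\pi r$, and $c_l=2\pi i\int\omega^{-l}d\nu_Q$ for $l\ge1$.
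The Fej\'er mean $\nu_Q^M$ of order $M$ is a positive measure of mass $r$ that depends linearly on the real and imaginary parts of $c_0,\dots,c_M$.
For $0<\beta<1$ it satisfies \cite{DL}
\begin{equation}\label{eq:fejer}
\Big|\int f\,d(\nu_Q-\nu_Q^M)\Big|\le C\|f\|_\beta M^{-\beta}.
\end{equation}
Put $T_M=\log M/(2\sqrt B)$ and $K=\lceil M\log M\rceil$.
Our closure consists of the equations
\begin{subequations}\label{eq:hier}
\begin{align}
\dot c_0&=c_0^2+\bar\eta+i\Delta+h,\\
\dot c_l&=\sum_{j=0}^lc_jc_{l-j}+2i\Delta,&& 1\le l\le M,\\
\dot a_j&=-(j/T_M)\,a_j+h,&&1\le j\le K,
\end{align}
\end{subequations}
started from the stationary population.
The equations for $c_l$ follow from eq.~\eqref{eq:exact} and involve no truncation.
Hierarchies of this type also arise for excitability distributions with multiple poles \cite{PP}.
The $a_j$ form a linear filter bank, as in \cite{BC}, and record the recent input.

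\begin{proof}[Proof of the upper bound in Theorem~\ref{th:dim}]
We first reconstruct the recent history.
With $w=e^{-s/T_M}$, we have $a_j=T_M\int_0^1w^{j-1}Q\,dw$.
For $s\le T_M$, the function $w^{-1}\mathbf 1\{w\ge e^{-s/T_M}\}$ has variation at most $2e$ on $[0,1]$.
By Jackson's theorem in $L^1$ \cite{DL}, it is within $C/K$ in $L^1$ of a polynomial of degree less than $K$.
A linear combination of the $a_j$ therefore equals $\int_0^sQ$ up to $CT_M/K\le C/M$.
We interpolate these combinations linearly on a grid of mesh at most $1/M$ and differentiate.
This gives a step function $\tilde Q$, linear in the $a_j$, with
\[
\Big|\int_0^s(\tilde Q-Q)\Big|\le C/M\qquad(0\le s\le T_M).
\]
Set $\tilde Q=0$ beyond $T_M$, and define $\tilde\lambda_n$, $\tilde s_n$ and $W_{\tilde Q}$ as before.

Let $\varphi\in H^1_0(0,s)$ with $s\le T_M$. Integration by parts gives
\[
\Big|\int(\tilde Q-Q)\varphi^2\Big|\le\frac CM\|\varphi\|_2\|\varphi'\|_2\le\rho\int[\varphi'^2+(B-Q)\varphi^2],\qquad\rho=C/M.
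\]
By the min--max principle, $(\tilde\lambda_n(s)+B)/(\lambda_n(s)+B)\in[1-\rho,1+\rho]$.
For $\eta\ge0$ define $\eta_\pm$ by $\eta_\pm+B=(\eta+B)/(1\mp\rho)$.
When all ages are capped at $T_M$, both $\tilde s_n(\eta)$ and $s_n(\eta)$ lie between $s_n(\eta_+)$ and $s_n(\eta_-)$.
Equation~\eqref{eq:Y} with $E=0$, together with $Y_n=0$ for $\eta\le0$, gives $Y_n(\eta_+)-Y_n(\eta_-)\le C/M$.
Since $e^{-\gamma T_M}=M^{-1/p}$, we obtain $|e^{-\gamma\tilde s_n}-e^{-\gamma s_n}|\le CM^{-1/p}$.
Hence $\|W_{\tilde Q}-W_Q\|_\infty\le CM^{-1/p}$.

We take $G=\int W_{\tilde Q}\,d\nu_Q^M$ as the output.
It is a continuous function of the variables in eqs.~\eqref{eq:hier}, because simple zeros depend continuously on $\tilde Q$.
By Lemma~\ref{lem:holder} and eq.~\eqref{eq:fejer}, its error is at most $CM^{-1/p}$.
The dimension is $O(M\log M)$, and we choose $M$ of order $\eps^{-p}$.
\end{proof}

In particular, $\reff$ is bounded and continuous in time, being a uniform limit of such outputs.
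The next lemma shows that old input affects only the fine structure of $\nu_Q$.

\begin{lemma}\label{lem:forget}
If two histories agree on $[0,L]$, with $L$ large, then for $0<\beta<1$
\[
\Big|\int f\,d(\nu_Q-\nu_{\tilde Q})\Big|\le C\|f\|_\beta\,(L^{-1}\log^2L)^{\beta}.
\]
\end{lemma}

\begin{proof}
Let $|z|=1-1/M$ with $M\ge2$, and let $\zeta=\zeta(z)$.
Then $\im\zeta\ge c(1+|\zeta|)/M$ and $\im m\le CM$.
The tail $\mathcal T(s)=\int_s^\infty|\psi|^2$ obeys $\mathcal T(0)\le CM^2$ and $\im\zeta\;\mathcal T=\im(\psi'\bar\psi)$.
On a unit interval, $\|\psi'\|_2\le C(\|\psi\|_2+\|\psi''\|_2)\le C(1+|\zeta|)\|\psi\|_2$.
Integration over $[s,s+1]$ thus yields
\[
\im\zeta\;\mathcal T(s+1)\le C(1+|\zeta|)\,[\mathcal T(s)-\mathcal T(s+1)].
\]
It follows that $\mathcal T(L)\le CM^2e^{-cL/M}$.
By eq.~\eqref{eq:green}, the same bound holds for $|m-\tilde m|$.
By Cauchy's estimate, it also holds for $|c_l-\tilde c_l|$ with $l\le M$.
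Equation~\eqref{eq:fejer} now bounds the integral by $C\|f\|_\beta(M^{-\beta}+M^3e^{-cL/M})$.
Take $M=\lfloor L/\log^2L\rfloor$.
\end{proof}

If $Q=\tilde Q$ on $[0,L]$, then $\|W_Q-W_{\tilde Q}\|_\infty\le Ce^{-\gamma L}$ by eq.~\eqref{eq:lip}.
Lemma~\ref{lem:forget} with $f=W_Q$ and $\beta=1/p$ therefore proves the upper bound in Theorem~\ref{th:mem}, for arbitrary histories.
The estimate for $c_0$ with $M=2$ shows that $r$ and $v$ forget exponentially fast.

\section{\label{sec:lower}Storage and Read-Out of Past Inputs}

We now construct currents that store about $L$ numbers in the population, hold them for a time $L$, and recover each of them with an amplitude close to $L^{-1/p}$.
Let $p>2$, which means $\sqrt B>\gamma$.
Fix $0<\delta<B/56$ so small that $\sqrt{B-9\delta}>\gamma$ and that the last claim of Lemma~\ref{lem:rule} holds for $T\ge\pi/\sqrt{5\delta}$.
We write
\[
k=\sqrt{\eta-\delta},\qquad\kappa=\sqrt{B-\eta},\qquad p_*=2\tau_*\sqrt{B-7\delta}.
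\]
The conditions on $\delta$ imply $2<p_{8\delta}<p_*$, and $p_*\to p$ as $\delta\to0$.

\subsection{Writing a pattern}

Inverse spectral theory lets us prescribe a pattern of any fineness with a current of small amplitude.

\begin{lemma}\label{lem:write}
There is $a_0>0$, depending only on $\delta$, with the following property.
For every smooth $f$ with support in $[5\delta,6\delta]$ and $0\le f\le a_0$, there is a continuous history $Q_f$ with values in $[-2\delta,0]$ and Weyl function
\begin{equation}\label{eq:mf}
m_f(\zeta)=i\sqrt{\zeta-\delta}+\frac1\pi\int\frac{f(\eta)}{\eta-\zeta}\,d\eta .
\end{equation}
On bounded intervals, $Q_f$ depends continuously on $f$ in the supremum norm.
\end{lemma}

\begin{proof}
Put $\mathcal F(s,s')=\pi^{-1}\int k^{-2}\sin(ks)\sin(ks')f(\eta)\,d\eta$.
The Gel'fand--Levitan theorem \cite{GL} states that
\begin{equation}\label{eq:GL}
\mathcal K(s,s')+\int_0^s\mathcal K(s,\sigma)\mathcal F(\sigma,s')\,d\sigma=-\mathcal F(s,s'),\qquad0\le s'\le s,
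\end{equation}
has a unique solution, and that $Q_f=-\delta-2\frac d{ds}\mathcal K(s,s)$ has the spectral measure $\pi^{-1}[\sqrt{(\eta-\delta)_+}+f]\,d\eta$.
The measure determines the Weyl function up to a real constant.
The asymptotics $m=i\sqrt\zeta+o(1)$ as $\zeta\to i\infty$ \cite{Atk} fix this constant and give eq.~\eqref{eq:mf}.

It remains to bound $Q_f$.
Let $a_0\le1$.
Since $k$ is bounded away from $0$ and $\infty$ on the support of $f$, the kernel $\mathcal F$ and its first derivatives are bounded by $Ca_0$.
By Plancherel's theorem, so are their $L^2$ norms in either variable.
The kernel is positive semidefinite because $f\ge0$.
Hence a solution of $\varphi+\int_0^s\varphi(\sigma)\mathcal F(\sigma,\cdot)\,d\sigma=b$ satisfies $\|\varphi\|_2\le\|b\|_2$ and $\|\varphi\|_\infty\le\|b\|_\infty+C\|b\|_2$ on $[0,s]$.

We apply this first to $\mathcal K(s,\cdot)$ and then to $\partial_s\mathcal K(s,\cdot)$, for which $b=-\partial_s\mathcal F(s,\cdot)-\mathcal K(s,s)\mathcal F(s,\cdot)$.
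Both functions are $O(a_0)$ in both norms, uniformly in $s$.
Differentiating eq.~\eqref{eq:GL} in $s'$ and using the Cauchy--Schwarz inequality gives $|\partial_{s'}\mathcal K|\le Ca_0$.
Thus $|Q_f+\delta|\le Ca_0\le\delta$ for small $a_0$.
The same equations show the continuous dependence on $f$.
\end{proof}

\subsection{The synaptic trace of a phase distribution}

Consider a neuron with $\eta=\lambda\in[5\delta,6\delta]$.
Under the current $-\delta$ it fires with period $T=\pi/k$.
Suppose that it has the voltage $V$ when the current drops to $-B$.
At this moment, its earlier spikes have the ages $T/2+k^{-1}\arctan(V/k)+nT$, $n\ge0$.
If $V>\kappa$, it fires once more after the time $(2\kappa)^{-1}\log|u|$, where
\begin{equation}\label{eq:u}
u=\frac{\kappa+V}{\kappa-V}.
\end{equation}
We count this spike with a negative age, and let $\Psi_\lambda(V)$ be the trace of the resulting sequence.
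Since $\gamma<\kappa$, eq.~\eqref{eq:lip} gives $|\Psi_\lambda(V)|\le C(1+|u|)^{1/2}$.
The mean trace of a Lorentzian with half-width $b>0$,
\[
\Pi(\lambda,b)=\frac1\pi\int\frac{b\,\Psi_\lambda(V)}{V^2+b^2}\,dV,
\]
is therefore finite.
It is continuous in $(\lambda,b)$ by dominated convergence in the variable $u$.

For fixed $\lambda$, the function $\Pi$ is not constant on any interval of $b$.
Indeed, it is the restriction to the imaginary axis of the Poisson integral of the even part of $\Psi_\lambda$.
This harmonic function has zero normal derivative on the axis.
If it were constant on a segment of the axis, it would be constant everywhere.
But for $|V|<\kappa$ its boundary values are
\[
\Psi(0,T,2T,\dots)\,e^{-\gamma T/2}\cosh[(\gamma/k)\arctan(V/k)],
\]
which are not constant by Lemma~\ref{lem:rule}.
We can thus fix $a\in(0,a_0]$ and a compact interval $\Lambda\subset(5\delta,6\delta)$ of positive length such that
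\begin{equation}\label{eq:contrast}
\Pi(\lambda,k(\lambda)+a)\ne\Pi(\lambda,k(\lambda))\qquad\text{for all }\lambda\in\Lambda .
\end{equation}

\subsection{Reading the pattern}

Let $L$ be large, and put $\ell=1/(L\log^2L)$ and $P=\log L/(\gamma p_*)$.
Then $e^{-\gamma P}=L^{-1/p_*}$.
Let $\eta_1,\dots,\eta_{n_L}$ be the points of $\Lambda$ at which $kL\in\pi\mathbb Z$.
Their spacing is of order $1/L$, so $n_L\ge cL$.
Choose a smooth, even function $f_0$ with support in $[-1,1]$ and $0\le f_0\le1=f_0(0)$.
A pattern $\xi\in[0,1]^{n_L}$ is encoded by
\[
f_\xi(\eta)=a\sum_j\xi_j\,f_0\big((\eta-\eta_j)/\ell\big).
\]
The stimulation protocol has four phases, of which only the first depends on $\xi$:
\begin{enumerate}
\item \emph{Writing}: the current whose history at the end of this phase is $Q_{f_\xi}$.
\item \emph{Holding}: $h=-\delta$ for a time $L$.
\item \emph{Pause}: $h=-B$ for a time $P$.
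\item \emph{Reading}: $h=-\delta$ from then on.
\end{enumerate}
A neuron with $\eta=\lambda$ that leaves the pause at its rest voltage $-\kappa$ fires after the latency
\[
t(\lambda)=k^{-1}[\pi/2+\arctan(\kappa/k)].
\]
The derivative of $t(\lambda)$ is negative on $[5\delta,6\delta]$.
Let $Q^{\xi,\lambda}$ be the history at the time $t(\lambda)$ after the pause.

\begin{proposition}\label{prop:read}
For all large $L$, if $\xi_j=1$, $\xi'_j=0$ and $|\lambda-\eta_j|\le\ell/\log L$, then
\[
\big|R[Q^{\xi,\lambda}]-R[Q^{\xi',\lambda}]\big|\ge c\,L^{-1/p_*}.
\]
The constant does not depend on $j$, on $\lambda$, or on the other entries of $\xi$ and $\xi'$.
\end{proposition}

\begin{proof}
Write $Q=Q^{\xi,\lambda}$ and $t=t(\lambda)$.
Let $\chi$ be a smooth cut-off on $[0,\infty)$ that equals $1$ up to $8\delta$ and $0$ from $9\delta$ on.
We split $R=R_1+R_2$, where
\[
R_1[Q]=\int[W_0+(1-\chi)(W_Q-W_0)]\,g\,d\mu_Q,\qquad R_2[Q]=\int\chi\,(W_Q-W_0)\,g\,d\mu_Q .
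\]

\emph{Step 1: $R_1$ does not resolve the pattern.}
The histories for $\xi$ and $\xi'$ agree on $[0,L]$, so the two square brackets differ by $O(e^{-\gamma L})$.
By Lemma~\ref{lem:holder}, they are uniformly H\"older with exponent $1/p_{8\delta}>1/p_*$.
By Lemma~\ref{lem:forget}, the two values of $R_1$ differ by $o(e^{-\gamma P})$.

\emph{Step 2: only $\eta$ near $\lambda$ contributes to $R_2$.}
Let $0\le\eta\le9\delta$.
We have $\phi(s)=\sin(ks)/k$ for $s\le t$, and for $0\le s\le P$,
\[
\phi(t+s)=\frac{Ae^{\kappa s}+De^{-\kappa s}}{2\kappa},\qquad
A=\kappa\frac{\sin kt}k+\cos kt,\qquad D=\kappa\frac{\sin kt}k-\cos kt .
\]
For $\eta\le\delta$, $A$ is positive.
For $\eta>\delta$ we have $kt<\sqrt2\pi<3\pi/2$, because $k^2\le8\delta$ and $t<\pi/\sqrt{4\delta}$.
Thus $A$ is negative where $kt\ge\pi$.
Where $0<kt<\pi$, $A$ is a positive multiple of $\kappa+k\cot kt$, which has a negative derivative in $\eta$ and vanishes at $\lambda$.
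Hence $|A|$ is comparable to $|\eta-\lambda|$, uniformly in $\lambda$, and $D(\lambda)>0$.

For $|\eta-\lambda|\ge1/P$, it follows that $|\phi(t+P)|\ge cP^{-1}e^{P\sqrt{B-9\delta}}\ge cP^{-1}e^{\gamma P}$.
By eq.~\eqref{eq:res}, these $\eta$ have total $\mu_Q$-mass at most $CP^2e^{-2\gamma P}=o(e^{-\gamma P})$.

\emph{Step 3: the state at the onset of the pause.}
Let $|\eta-\lambda|\le1/P$.
By eq.~\eqref{eq:mf}, the boundary value $m_{f_\xi}(\eta+i0)$ has imaginary part $k+f_\xi(\eta)$.
Its real part is a sum of Hilbert transforms of the bumps.
The Hilbert transform of $f_0$ is continuous and odd, and it decays like the inverse distance.
All bumps except the nearest one therefore contribute $O(\ell L\log L)=o(1)$ in total.

The boundary value $m_1$ of the Weyl function at the end of the holding phase satisfies
\[
\frac{m_1-ik}{m_1+ik}=e^{2ikL}\,\frac{m_{f_\xi}-ik}{m_{f_\xi}+ik}.
\]
Consequently, $m_1$ stays in a fixed compact subset of the upper half-plane.
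Since $e^{2ikL}=1$ at $\eta_j$, we also have
\begin{equation}\label{eq:m1}
m_1=i(k+a\xi_j)+o(1)\qquad\text{if }\eta-\eta_j=o(\ell).
\end{equation}

\emph{Step 4: the contribution of $|\eta-\lambda|\le1/P$.}
Put $u=Ae^{2\kappa P}/D$.
A neuron that fires at the read-out time entered the pause with the voltage
\[
V=\frac{\phi'(t+P)}{\phi(t+P)}=\kappa\,\frac{u-1}{u+1},
\]
in agreement with eq.~\eqref{eq:u}.
The Weyl function of $Q$ is continuous up to this part of the real axis.
Constancy of Wronskians gives the spectral density
\[
\frac{d\mu_Q}{d\eta}=\frac{\pi^{-1}\im m_1}{|\phi'(t+P)-m_1\phi(t+P)|^2}
=\frac{4\kappa^2e^{2\kappa P}}{\pi D^2}\,\frac{\im m_1}{|\kappa(u-1)-m_1(u+1)|^2}.
\]
Substitute $\eta=\lambda+\Gamma\sigma$ with $\Gamma=e^{-2\kappa(\lambda)P}$.
Since $\kappa(\lambda)\ge\sqrt{B-6\delta}$ and $L=e^{2P\sqrt{B-7\delta}}$, we have $\Gamma=o(\ell)$.
In the range considered, $\Gamma e^{2\kappa P}$ is bounded above and away from zero.
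Thus $|u|$ is comparable to $|\sigma|$, and by step~3, $d\mu_Q\le C\,d\sigma/(1+\sigma^2)$.

The function $\phi$ has no zero in $(0,t]$.
It has a zero during the pause exactly when $u\le-1$, at the age $t+P-(2\kappa)^{-1}\log|u|$.
Equation~\eqref{eq:lip} therefore gives
\[
e^{\gamma(t+P)}|W_Q-W_0|\le C(1+|\sigma|)^{1/2},
\]
which is integrable against $d\sigma/(1+\sigma^2)$.

Now take any sequence $L\to\infty$ along which $\lambda$ converges and the value $\xi_j\in\{0,1\}$ is fixed.
We denote the limit by $\lambda$ as well; it lies in $\Lambda$.
For fixed $\sigma$, we have $\Gamma e^{2\kappa P}\to1$ and $u\to\sigma A'(\lambda)/D(\lambda)$, where $A'=\partial_\eta A$, and eq.~\eqref{eq:m1} applies.
For almost every $\sigma$, each $s_n-t-P$ converges to the $n$th age in the definition of $\Psi_\lambda(V)$.
This is because any fixed number of the spikes before the pause eventually lie in the holding phase.
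By Lemma~\ref{lem:rule}, $e^{\gamma(t+P)}(W_Q-W_0)\to\Psi_\lambda(V)$.
Dominated convergence and $dV=2\kappa\,du/(u+1)^2$ yield
\[
e^{\gamma(t+P)}R_2[Q]\;\longrightarrow\;\frac{2\kappa\,g(\lambda)}{|A'(\lambda)|\,D(\lambda)}\;\Pi(\lambda,k+a\xi_j).
\]
By eq.~\eqref{eq:contrast}, the limits for $\xi_j=1$ and $\xi_j'=0$ differ.
Since $\Lambda$ is compact and the sequence was arbitrary, this and step~1 prove the uniform bound.
\end{proof}

\subsection{Consequences for mean-field closure}

To make the protocol admissible, we keep only a long final part of the writing phase and precede it by $h_0$.
By the upper bound proved after Lemma~\ref{lem:forget}, its length can be chosen, independently of $\xi$, so that Proposition~\ref{prop:read} remains true with a smaller $c$.
The currents for different patterns agree for more than the last $L$ time units before the read-out.
As $\delta$ can be arbitrarily small, this proves the lower bound in Theorem~\ref{th:mem}.

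\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:dim} and~\ref{th:filt}]
Consider a closure with error $\eps$ and dimension $d<n_L$.
By Lemma~\ref{lem:write}, its state at the end of the writing phase is a continuous function of $\xi$.
The boundary of $[0,1]^{n_L}$ is a sphere of dimension $n_L-1\ge d$, with the antipodal map $\xi_j\mapsto1-\xi_j$.
By the Borsuk--Ulam theorem, two antipodal patterns $\xi$ and $\xi'$ lead to the same state.
They produce the same output from then on.
After exchanging them if necessary, there is an index $j$ with $\xi_j=1$ and $\xi_j'=0$.
Proposition~\ref{prop:read} gives $2\eps\ge cL^{-1/p_*}$.
This is false for $L=(c/4\eps)^{p_*}$, so $d(\eps)\ge n_L\ge c\,\eps^{-p_*}$.

For the filtered output, note that Proposition~\ref{prop:read} covers a time interval of length at least $c\ell/\log L$.
On this interval, the difference of the two functions $\reff$ is continuous and so has one sign.
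The two functions $y$ differ by at most $2\eps$.
Integrating $\tau_s\dot y+y=\reff$ gives $C\eps\ge L^{-1-1/p_*}/\log^3L$.
Hence $d_s(\eps)\ge\eps^{-p_*/(p_*+1)+o(1)}$.
In both cases we let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that such a system exists.
Every bounded, piecewise continuous $h$ is a solution of the network for the bounded input $I=h-J\reff$.
At any time $t$, we may continue $h$ by the constant $J\reff(t)$.
Since $\reff$ is continuous, this gives $I(t^+)=0$.

Taking right derivatives in the first of eqs.~\eqref{eq:mpr} shows that $v(t)=G_1(Z(t))$, where
\[
G_1=\frac{\nabla G\cdot F(\cdot,0)-\Delta/\pi}{2G}.
\]
The second equation then shows that $\reff(t)=G_2(Z(t))$, where
\[
JG_2=\nabla G_1\cdot F(\cdot,0)-G_1^2-\bar\eta+\pi^2G^2 .
\]
Both functions are smooth on $\{G>0\}$, which contains all trajectories because $r>0$.
Thus $\dot Z=F(Z,h-JG_2(Z))$ with the output $G_2$ is a closure with error zero for every $B$.
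For $B>\gamma^2$ this contradicts Theorem~\ref{th:dim}.
\end{proof}

\section{\label{sec:mpa}A Convergent Multi-Population Approximation}

The multi-population approximation of \cite{GKS} divides the network into narrow Lorentzian sub-populations and drives the synapses of each by its firing rate.
A residual error was observed there even for many sub-populations.
We show that, for pure depression, the error in the filtered output can be removed by giving each sub-population several depression variables with complex depression strengths.

Let $U_0=1$ and $0<\alpha<1$, so that $\gamma=1/\tau_x$.
For $j=1,\dots,M$ and $|l|\le M$, put
\[
\omega_j=e^{2\pi ij/M},\qquad\varrho=M^{-1/M},\qquad\bar\eta_j+i\Delta_j=\zeta(\varrho\omega_j),\qquad\beta_l=-\log(1-\alpha)+2\pi il .
\]
We consider the system
\begin{subequations}\label{eq:mpa}
\begin{align}
\dot r_j&=\Delta_j/\pi+2r_jv_j,\\
\dot v_j&=v_j^2+\bar\eta_j+h-\pi^2r_j^2,\\
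\dot x_{jl}&=(1-x_{jl})/\tau_x-\beta_l\,r_j\,x_{jl},
\end{align}
\end{subequations}
started from its steady state for $h_0$ with $r_j>0$.
We call $j$ \emph{active} if $0<\zeta(\omega_j)<\infty$, and set
\[
\hat x_j=\frac{\alpha^2}{1-\alpha}\sum_{|l|\le M}\frac{x_{jl}}{\beta_l^2}\quad\text{for active }j,\qquad\hat x_j=1\quad\text{otherwise}.
\]

\begin{proposition}\label{prop:mpa}
For $M\ge2$, all admissible $h$ and all $t$, the mean depression satisfies
$|x-M^{-1}\sum_j\hat x_j|\le CM^{-1}\log^2M$.
\end{proposition}

\begin{proof}
Let $\mathbb E_j$ and $\mathbb P_j$ refer to a neuron drawn from the Lorentzian $g_j$ with center $\bar\eta_j$ and half-width $\Delta_j$.
On the circle, $g_j/g$ is the Poisson kernel at $\varrho\omega_j$.
Its Fourier series gives $M^{-1}\sum_jg_j=g\,(1+O(\varrho^M))$.
Hence $x=M^{-1}\sum_j\mathbb E_jX+O(1/M)$.
For an arc $\mathcal A$, we have $\mathbb P_j(\mathcal A)\le C(1-\varrho)/\mathrm{dist}(\omega_j,\mathcal A)$.
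Since $1-\varrho\le M^{-1}\log M$ and $\mathbb P_j\le1$,
\begin{equation}\label{eq:leak}
\frac1M\sum_{j:\,\omega_j\notin\mathcal A}\mathbb P_j(\mathcal A)\le C\,\frac{\log^2M}M .
\end{equation}
Neurons with $\eta\le0$ never fire and have $X=1$.
Equation~\eqref{eq:leak} with $\mathcal A=\{\eta>0\}$ therefore accounts for the inactive $j$.

Let $\mathcal N=\mathcal N(s)$ be the number of spikes of a neuron in $(t-s,t)$.
Solving eq.~\eqref{eq:X} gives $X=\int_0^\infty\gamma e^{-\gamma s}\Phi(\mathcal N)\,ds$, where $\Phi$ interpolates $(1-\alpha)^n$ linearly between the integers.
For $w\ge0$,
\[
\Phi(w)=1-\alpha w+\alpha^2\sum_{n\ge1}(1-\alpha)^{n-1}(w-n)_+
=\frac{\alpha^2}{1-\alpha}\sum_{l\in\mathbb Z}\frac{e^{-\beta_lw}}{\beta_l^2}.
\]
The last form is the Fourier series of the periodic function $(1-\alpha)^{-w}\Phi(w)$.
By Proposition~\ref{prop:exact}, $\mathbb E_j\mathcal N=\int_{t-s}^tr_j$, and so $x_{jl}=\int_0^\infty\gamma e^{-\gamma s}e^{-\beta_l\mathbb E_j\mathcal N}ds$.
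For active $j$, this gives $\hat x_j=\int_0^\infty\gamma e^{-\gamma s}\Phi(\mathbb E_j\mathcal N)\,ds+O(1/M)$.
It remains to estimate
\begin{equation}\label{eq:gap}
\mathbb E_j\Phi(\mathcal N)-\Phi(\mathbb E_j\mathcal N)
=\alpha^2\sum_{n\ge1}(1-\alpha)^{n-1}\min\{\mathbb E_j(\mathcal N-n)_+,\,\mathbb E_j(n-\mathcal N)_+\}.
\end{equation}

By Sturm's separation theorem, $\mathcal N\ge n$ for $\eta>\lambda_n(s)$ and $\mathcal N\le n$ for $\eta<\lambda_n(s)$.
If $\zeta(\omega_j)\ge\lambda_n$, the minimum is therefore at most $n\,\mathbb P_j(\eta<\lambda_n)$.
If $0<\zeta(\omega_j)<\lambda_n$, we use $\mathcal N\le1+s\sqrt\eta$ instead.
The points $\eta\ge0$ form a proper arc, on which chords and arc lengths are comparable.
On $\eta>\lambda_n$, the kernel $g_j/g$ is thus within constant factors of a decreasing function of $\eta$.
Chebyshev's integral inequality and $\lambda_n\le(n\pi/s)^2+B$ give
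\[
\mathbb E_j[\sqrt\eta\mid\eta>\lambda_n]\le C\,\frac{\int_{\lambda_n}^\infty\sqrt\eta\,g\,d\eta}{\int_{\lambda_n}^\infty g\,d\eta}\le C\sqrt{1+\lambda_n}\le C(1+n/s).
\]
In this case the minimum is at most $C(n+s)\,\mathbb P_j(\eta>\lambda_n)$.
We average eq.~\eqref{eq:gap} over $j$ using eq.~\eqref{eq:leak}, sum over $n$, and integrate over $s$ to obtain the claim.
\end{proof}

Averaging eq.~\eqref{eq:X} gives $\alpha\reff=\gamma(1-x)-\dot x$.
The variable $q=\alpha\tau_sy+x$ thus obeys the stable linear equation $\dot q=(x-q)/\tau_s+\gamma(1-x)$.
One additional variable therefore yields $y$ with an error of the same order.
Since eqs.~\eqref{eq:mpa} have $O(M^2)$ variables, this completes the proof of Theorem~\ref{th:filt}.

\section{Conclusion}

We have shown that the exact reduction of Lorentzian QIF networks does not extend to pre-synaptic STP, whatever macroscopic variables are chosen.
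For $p=2\tau_*\sqrt B>2$, the smallest worst-case error in $\reff$ that $d$ variables can achieve is $d^{-1/p+o(1)}$.
The hierarchy in eqs.~\eqref{eq:hier} attains this exponent.
The exponent $p$ is the largest contraction rate $2\sqrt B$ of the membrane potential of a neuron that is able to fire, divided by the recovery rate of its synapses.
It grows as the synapses become slower, although slow synapses are the usual justification for an adiabatic approximation.

The scope of these results is limited in several ways.
They concern an infinite, noise-free population and the worst case over inputs and times, and we have not computed the constants.
They do not exclude accurate low-dimensional descriptions of particular attractors or stimuli.
We expect noise and finite size to cut off the memory described by Theorem~\ref{th:mem}.
The quantitative bounds apply to closures that are driven by the total current.
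For a model designed for one fixed $J\ne0$, we have proved only that it cannot be exact.

The stored patterns appear in $\reff$ as fast oscillations, so a synaptic filter reduces the cost of closure.
For pure depression with $0<\alpha<1$ and $p>2$, the exponent for the filtered output lies between $p/(p+1)$ and $2$.
Its exact value is open, as is the exponent for the instantaneous output when $p\le2$.
For filtered output, eqs.~\eqref{eq:mpa} provide an explicit model whose error is controlled for all admissible inputs and all times.

\end{document}
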